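# On the Limits of Fault-Tolerant Online Bin Packing: A Lower Bound of 5/3 When Replicas May Switch Roles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fault-tolerant bin packing, an item of size $x$ is stored as one primary replica of load $x$ and $f$ standby replicas of load $x/\eta$, and the packing must survive the failure of any $f$ bins. We use the formulation of Kamali and Nikbakht (2021), in which replicas never move but may be promoted and demoted. The optimal packing has the same freedom. For $\eta\ge4$, we prove that every deterministic online algorithm has asymptotic competitive ratio at least
$$\frac{145f+45}{(87f+45)(1+4f/\eta)}.$$
This tends to $5/3$ as $f$ and $\eta/f$ grow. The previous lower bound was $1.54$, inherited from classic bin packing. For $f\ge4$ and large $\eta$, our bound exceeds the best known *upper* bound for the classic problem, so fault tolerance makes online packing strictly harder. For randomized algorithms, we obtain a bound that tends to $50/31>1.612$.

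We also show that the best ratio that bounded-space algorithms can guarantee for all $f$ and $\eta$ is exactly $1+h_\infty\approx2.691$, where $h_\infty$ is the Harmonic constant. In particular, the ratio $1.75$ stated for Harmonic-Stretch fails when the optimal packing may demote replicas.

## 1 Introduction

In online bin packing, items with sizes in $(0,1]$ arrive one by one, and each must be assigned at once to a bin of capacity 1. The cost is the number of bins used. The problem models server consolidation, with bins as servers and items as tenants.

Since servers fail, tenants are replicated. In the primary-standby scheme, a tenant runs on one server and has $f$ lighter copies on other servers. Any copy can take over, at which point its load grows by a factor $\eta>1$. Copies are expensive to move, but the choice of the active copy can be revised.

An algorithm $A$ has *asymptotic competitive ratio* at most $r$ if $A(\sigma)\le r\,\mathrm{Opt}(\sigma)+c$ for all inputs $\sigma$, where $c$ may depend on $f$ and $\eta$ but not on $\sigma$. For randomized algorithms, $A(\sigma)$ is the expected cost on a fixed input. All ratios below are asymptotic. We ask how small the ratio can be, and whether replication makes it larger than in the classic problem.

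### 1.1 Previous work & contribution

For classic online bin packing, the best published bounds are $1.54278$ for deterministic algorithms from below [4] and $1.57829$ from above [2]. A recent preprint lowers the latter to $1.57822$ [12]. For bounded-space algorithms, the optimal ratio is $h_\infty\approx1.691$ [9].

Early fault-tolerant models split the load of a tenant evenly among its replicas [13, 7]. Li and Tang introduced the primary-standby scheme [10] and gave an algorithm with ratio 2 [11]. Kamali and Nikbakht [8] allowed failures during the input and presented Harmonic-Stretch, with a stated ratio of $1.75$. They remarked that the classic lower bound of $1.54$ applies when $\eta$ is close to 1, and asked for the gap to be narrowed. We know of no larger lower bound for unrestricted online algorithms.

We prove the following in the model of [8], where replicas may change status in both directions.

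- No deterministic algorithm has a ratio below $5/3$ for all $f$ and $\eta$ (Theorem 1). For $f\ge4$ and $\eta\ge600f$, the problem is strictly harder than classic online bin packing (Corollary 1).
- No randomized algorithm has a ratio below $50/31$ for all $f$ and $\eta$ (Theorem 2).
- The infimum of the ratios that bounded-space algorithms achieve for all $f$ and $\eta$ is $1+h_\infty$ (Theorems 3 and 4).

The last result covers Harmonic-Stretch, and so it conflicts with the ratio $1.75$. The reason is that the analysis in [8] assumes that the optimal packing keeps its primary replicas in place when a standby replica in the same bin is promoted. The model does not require this (see Example 1). Against an optimum restricted in that way, we do not contradict [8], and our lower bounds do not apply.

We borrow several techniques. Batches with geometrically growing sizes come from [5], and weighting arguments for lower bounds from [14, 4]. Adaptive sizes that make bin-opening items slightly larger appear in [3, 4]; see also [1]. The new ingredient is an item we call a *blocker*. It is reminiscent of the items of size 1 in open-end bin packing [6], but the adversary chooses how much may be packed beside it.

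## 2 Primary-standby model with role switching

Fix an integer $f\ge1$ and a real $\eta>1$.

**Definition 1.** A *packing* places $f+1$ replicas of each item in distinct bins. Given a set $F$ of failed bins, a *selection* chooses one replica of each item, outside $F$, as its primary. For an item of size $x$, the primary has load $x$ and every other replica has load $x/\eta$. The packing is *valid* if, for every $F$ with $|F|\le f$, some selection gives each bin outside $F$ a load of at most 1. Its cost is the number of non-empty bins, and $\mathrm{Opt}(\sigma)$ is the least cost of a valid packing of $\sigma$.

An online algorithm places the replicas of each arriving item irrevocably in non-failed bins. Since failures can occur at any time, its packing must be valid after every item. This formalizes Definition 1 of [8] together with the note following it, which permits status changes in both directions. No bin actually fails during our lower bound inputs.

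**Example 1.** Let $f=4$ and $\eta=6$, and take $n$ items of size $3/5$. Put the replicas of item $i$ in bins $i,\dots,i+4$. A bin holds at most five replicas, so it can carry any one of them as a primary: $3/5+4/10=1$. Any $q\ge1$ items together occupy at least $q+4$ bins. By Hall's theorem, after up to four failures the items can be matched to distinct non-failed bins. Hence $\mathrm{Opt}\le n+4$.

Harmonic-Stretch treats these as $(1,5)$-items and uses nine bins for every five of them, a ratio of $1.8$. The step that fails in [8, Lemma 4] is the claim that a bin needs *empty* space for a promotion. Here the space is obtained by a demotion.

The *content* of a bin is the sum of the sizes of the items that have a replica in it.

**Lemma 1.** *In a valid packing, let a bin hold a replica of an item of size $z$, and let the other items with replicas in that bin have total size $V$. Then $z+V/\eta\le1$.*

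*Proof.* Let the other $f$ bins of the item fail. Its remaining replica must be primary, and every other replica in the bin has at least its standby load. ∎

## 3 The adversary

We first outline the construction.

*Blockers.* The last items of a classic lower bound input are larger than $1/2$. They penalize the bins filled above some level below $1/2$. Blockers do the same for levels above $1/2$, and we use a level near $2/3$.

*Batches.* Before the blockers come batches with sizes just above $\dots,1/64,1/16,1/4,1/3$. The input may stop at any point. An algorithm that packs these items loosely uses too many bins, and one that packs them tightly is exposed to the blockers.

*Adaptive sizes.* Against a deterministic algorithm, we perturb the items of size about $1/3$. Every pair that the algorithm forms in a new bin then lies just above the blockers' level, while many other pairs lie just below it.

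### 3.1 Blockers

For $0<t\le1-1/\eta$, a *$t$-blocker* is an item of size $1-t/\eta$. This size exceeds $t$. A bin is *heavy* if its content exceeds $t$ before the blockers arrive.

**Lemma 2.** *Let $f$ divide $m$. If a valid packing has $H$ heavy bins, then every valid extension by $m/f$ $t$-blockers has cost at least $H+(1+1/f)m$.*

*Proof.* By Lemma 1, the items that share a bin with a blocker have total size at most $t$. So the $(f+1)m/f$ replicas of blockers occupy distinct bins, none of them heavy. ∎

An offline packing can place the standby replicas of blockers in bins that it needs anyway. Write
$$\Gamma=1+4f/\eta .$$

**Lemma 3.** *Let $\sigma$ consist of items of size at most $2/3$.*

*(a) If $\sigma$ can be partitioned into $m$ sets of total size at most 1, then $\mathrm{Opt}(\sigma)\le\Gamma m+2f$.*

*(b) Suppose moreover that each set has total size at most $t\le1-1/\eta$ and that $f$ divides $m$. Then $\sigma$ together with $m/f$ $t$-blockers has a valid packing of cost at most $\Gamma(1+1/f)m+2f$.*

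*Proof.* Give each set a *main bin*, holding one replica of each of its items.

Split each set into a first and a second *part*, both of total size at most $2/3$. To do so, add items to the first part in non-increasing order of size until its total reaches $1/3$ or no item remains.

Divide the main bins into groups of $g=\lceil\eta/2\rceil$, with possibly one smaller group. For each group, open a *family* of $f$ *spare bins*, each holding a replica of every item in the first parts of the group. Open another family for the second parts. There are at most $2f\lceil m/g\rceil\le4fm/\eta+2f$ spare bins. A spare bin can carry any one of its parts as primaries, since
$$\frac23+(g-1)\frac{2}{3\eta}\le1 .$$

For (b), give each blocker a bin of its own, and put its other $f$ replicas in main bins, with one such replica per main bin. The costs are as claimed. It remains to give a selection for each failed set $F$ with $|F|\le f$.

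A blocker is primary in its own bin if that bin has not failed. Otherwise one of its $f$ main bins has not failed, and we make the blocker primary there. Call a main bin *vacated* if it has failed or now holds the primary of a blocker.

In a non-failed vacated bin, all other replicas are standby, so the load is at most $(1-t/\eta)+t/\eta=1$. In a main bin that is not vacated, the items of its set are primary. Its load is at most 1 in case (a), and at most $t+1/\eta\le1$ in case (b).

Suppose that $p$ main bins are vacated. Each is accounted for by a different failed bin that is not spare. Thus at most $f-p$ spare bins have failed, and every family has at least $p$ non-failed bins. A family stores at most $p$ parts from vacated bins. We make these parts primary in distinct non-failed bins of the family. ∎

### 3.2 Batches

Assume $\eta\ge4$. Fix $k\ge2$, let $\varepsilon=4^{-k}$, and let $n$ be a large multiple of $6f\cdot4^k$. Batches $k,k-1,\dots,1,0$ arrive in this order, as in Table 1. We call the items of batch 0 *thirds*. Their number $N$ will be $2n$ or $n$.

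| batch | number of items | size | weight |
|---|---|---|---|
| $i=k,\dots,1$ | $n$ | $u_i=(1+\varepsilon)4^{-i}$ | $4^{1-i}$ |
| $0$ | $N$ | in $(\frac13,\frac13+\frac{\varepsilon^2}{6})$ | $1$ |

*Table 1. The batches. The weights are used in Section 4.*

A *bundle* consists of one item from each of the batches $k,\dots,1$. Its total size is $(1-\varepsilon^2)/3$.

**Lemma 4.**

*(a) For $1\le i\le k$, batches $k,\dots,i$ can be partitioned into $n/(3\cdot4^{i-1})$ sets of total size at most 1.*

*(b) For $\tau\le2n$, batches $k,\dots,1$ together with $\tau$ thirds can be partitioned into $\lceil(n+\tau)/3\rceil$ sets of total size at most 1.*

*(c) A bundle and a third have total size less than $2/3$.*

*Proof.* For (a), we have
$$u_i+\dots+u_k=(1+\varepsilon)(4^{1-i}-\varepsilon)/3<4^{1-i}/3 .$$
So a set can take $3\cdot4^{i-1}$ items from each batch.

For (b), two thirds and a bundle have total size less than 1, and a bundle is smaller than a third. Let $m=\lceil(n+\tau)/3\rceil$. Since $\tau\le2n$, we have $\tau\le2m$. Distribute the thirds among $m$ sets, at most two per set. Then add bundles so that each set has at most three objects.

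Part (c) is immediate from the sizes. ∎

### 3.3 Adaptive sizes

Against a deterministic algorithm, we take $N=2n$. A third is an *opener* if the algorithm puts at least one of its replicas in an empty bin. Let $\xi_j=1$ if the $j$-th third is an opener, and $\xi_j=-1$ otherwise. With $d=\varepsilon^2/12$, define the sizes of the thirds by
$$x_1=\tfrac13+d,\qquad x_{j+1}=x_j-\xi_j\,d\,4^{-j}.$$
Every $x_j$ is within $d/3$ of $x_1$, so it lies in the range of Table 1. The value $x_{2n+1}$ is not presented as an item. It determines the blockers' level,
$$t=2x_{2n+1}\in(2/3,\,3/4).$$
Since $\eta\ge4$, we have $t\le1-1/\eta$.

**Lemma 5.** *Let $j<l\le2n$. If third $j$ is an opener, then $x_j+x_l>t$. Otherwise $x_j+x_l<t$.*

*Proof.* We have
$$x_j+x_l-t=\sum_{q=j}^{2n}\xi_q\,d\,4^{-q}+\sum_{q=l}^{2n}\xi_q\,d\,4^{-q}.$$
The first term is $\xi_j\,d\,4^{-j}$. The absolute values of all other terms sum to at most $2d\sum_{q>j}4^{-q}=\frac23d\,4^{-j}$. So the sign is $\xi_j$. ∎

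Against a randomized algorithm, we take $N=n$, give all thirds size $1/3+d$, and set $t=2/3$.

Both constructions have the following property. A bin is *opened* in the batch in which it receives its first replica.

> **(P)** A bin that is opened in batch 0 and holds replicas of at least two items is heavy.

In the first construction, this follows from Lemma 5, because the earliest item in the bin is an opener. In the second, any two thirds sum to more than $t$.

## 4 Competitiveness of online algorithms

Let $A_i$ be the number of non-empty bins of an algorithm $A$ at the end of batch $i$. Let $H$ be its number of heavy bins at the end of batch 0. We show that these numbers cannot all be small.

*Weighting.* Items have the weights in Table 1. The weight of each item is less than four times its size.

**Lemma 6.** *In either construction, every run of $A$ satisfies*
$$N+\tfrac43(1-\varepsilon)n\ \le\ H+A_0+A_1+\sum_{i=2}^k3\cdot4^{1-i}A_i. \tag{1}$$

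*Proof.* The left side is the total weight of the items. At the end of batch 0, fix a selection for $F=\emptyset$ that overloads no bin. Assign the weight of each item to the bin of its primary. We show that no bin receives more than it contributes to the right side. Let $\chi=1$ if the bin is heavy, and $\chi=0$ otherwise.

**Case 1: the bin is opened in batch 0.** It contributes $1+\chi$. It holds only thirds, and at most two of them are primary. If two are primary, then $\chi=1$ by (P).

**Case 2: the bin is opened in batch $i\ge1$.** It is counted in $A_i,\dots,A_0$, so it contributes
$$\chi+2+\sum_{l=2}^i3\cdot4^{1-l}=\chi+3-4^{1-i}.$$
Its primaries have total size at most 1. If $\chi=0$, their total size is at most $t<3/4$. Hence their weight is strictly less than $3+\chi$. They belong to batches $i,\dots,0$, so this weight is an integer multiple of $4^{1-i}$. It is therefore at most $3+\chi-4^{1-i}$. ∎

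Suppose now that $A(\sigma)\le r\,\mathrm{Opt}(\sigma)+c$ for all $\sigma$. Put $\rho=\Gamma r$ and $c'=c+2fr$. If the input so far can be partitioned into $m$ sets of total size at most 1, then Lemma 3(a) shows that
$$A\text{ has used at most }\rho m+c'\text{ bins}. \tag{2}$$
Together with Lemma 4(a), this gives
$$A_1+\sum_{i=2}^k3\cdot4^{1-i}A_i\ \le\ \rho n\Big(\frac13+\sum_{i\ge2}16^{1-i}\Big)+O(1)=\frac25\rho n+O(1). \tag{3}$$
Here and below, $O(1)$ is independent of $n$.

Next, suppose that batches $k,\dots,0$ can be partitioned into $m$ sets of total size at most $t$, where $f$ divides $m$. The adversary can continue with $m/f$ $t$-blockers. Lemmas 2 and 3(b) then give
$$H\le(\rho-1)(1+1/f)\,m+c'. \tag{4}$$
For a randomized algorithm on fixed inputs, (2), (3) and (4) hold in expectation.

To apply (4) in the adaptive construction, we need many pairs of thirds below the level $t$.

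**Lemma 7.** *Let $A$ be deterministic, let $\rho<11/6$, and let $n$ be large enough. In the adaptive construction, batches $k,\dots,0$ can be partitioned into $3n/2$ sets of total size at most $t$.*

*Proof.* Scan the thirds in order of arrival, keeping a pool that is initially empty. A non-opener joins the pool. An opener is paired with an item removed from the pool if the pool is non-empty, and is *stranded* otherwise. At the end, pair up the items in the pool, leaving at most one. In every pair, the earlier item is a non-opener. By Lemma 5, every pair has total size less than $t$.

We claim that fewer than $n$ openers are stranded. Otherwise, stop the input when the $n$-th opener is stranded, after $\tau\le2n$ thirds. The pool is empty at this point, so exactly $(n+\tau)/2$ of these thirds are openers. Each of them has opened a bin. Also $A_1\ge n/3$, since no bin holds four primaries from batch 1. Let $m=\lceil(n+\tau)/3\rceil$, so that $n/3\le m\le n$. The number of bins that $A$ has used is at least
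$$\frac n3+\frac{n+\tau}{2}\ \ge\ \frac m3+\frac{3(m-1)}2=\frac{11}{6}m-\frac32 .$$
For large $n$, this contradicts (2) and Lemma 4(b).

So at most $n$ of the $2n$ thirds are unpaired, and there are at least $n/2$ pairs. Take $n/2$ pairs as sets. Combine each of the other $n$ thirds with a bundle, which is possible by Lemma 4(c). ∎

**Theorem 1.** *For $f\ge1$ and $\eta\ge4$, every deterministic online algorithm for the problem of Definition 1 has competitive ratio at least*
$$\frac{145f+45}{(87f+45)(1+4f/\eta)}.$$
*In particular, no ratio below $5/3$ is achievable for all $f$ and $\eta$.*

*Proof.* We must show that $\rho\ge(145f+45)/(87f+45)$. This value is below $5/3$, so we may assume $\rho<5/3$.

Use the adaptive construction, with $N=2n$. By (2) and Lemma 4(b), we have $A_0\le\rho n+c'$. By Lemma 7, inequality (4) holds with $m=3n/2$. Substitute these bounds and (3) into (1). Divide by $n$, let $n\to\infty$, and then let $k\to\infty$. We obtain
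$$\frac{10}{3}\ \le\ \frac75\rho+\frac32\Big(1+\frac1f\Big)(\rho-1).$$
Multiplying by $30f$ gives $(87f+45)\rho\ge145f+45$. ∎

**Theorem 2.** *For $f\ge1$ and $\eta\ge4$, every randomized online algorithm for the problem of Definition 1 has competitive ratio at least*
$$\frac{50f+15}{(31f+15)(1+4f/\eta)}.$$
*In particular, no ratio below $50/31$ is achievable for all $f$ and $\eta$.*

*Proof.* Use the construction with $N=n$ and $t=2/3$, which does not depend on the algorithm. By (2) and Lemma 4(b), we have $\mathbb E[A_0]\le\frac23\rho n+c'$. By Lemma 4(c), inequality (4) holds in expectation with $m=n$. Take expectations in (1) and pass to the same limits:
$$\frac73\ \le\ \frac{16}{15}\rho+\Big(1+\frac1f\Big)(\rho-1).$$
Multiplying by $15f$ gives $(31f+15)\rho\ge50f+15$. ∎

**Corollary 1.** *For $f\ge4$ and $\eta\ge600f$, the optimal deterministic competitive ratio for the problem of Definition 1 is strictly larger than that of classic online bin packing. The same holds for randomized algorithms when $f\ge9$ and $\eta/f$ is large enough.*

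*Proof.* The classic problem has a deterministic algorithm with ratio at most $1.57829$ [2]. In the first range, Theorem 1 gives at least $\frac{625}{393}\cdot\frac{150}{151}>1.579$. In the second, Theorem 2 gives at least $\frac{465}{294}/\Gamma$, and $\frac{465}{294}>1.581$. ∎

## 5 Bounded-space algorithms

A *bounded-space* algorithm keeps at most $K$ non-empty bins active, where $K$ may depend on $f$ and $\eta$. Its other non-empty bins are closed for good. They receive no new replicas, although their replicas may still change status.

Harmonic-Stretch is such an algorithm. It keeps at most $f+1$ incomplete groups per class, and only a constant number of its small primary bins have room for another super-replica [8, Lemma 1 and the proof of Lemma 3].

Let $\pi_1=2$ and $\pi_{i+1}=\pi_i(\pi_i-1)+1$. Put $h_k=\sum_{i\le k}1/(\pi_i-1)$ and $h_\infty=\lim_k h_k\approx1.691$.

### 5.1 Lower bound

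We append blockers to the classic sequence of Lee and Lee [9].

**Theorem 3.** *For $k\ge1$ and $\eta\ge\pi_{k+1}$, every bounded-space algorithm for the problem of Definition 1 has competitive ratio at least*
$$\Big(1+\frac{f}{f+1}\,h_k\Big)\Big/\Big(1+\frac{4f}{\eta}\Big).$$
*The supremum of this bound over $k$, $f$ and $\eta$ is $1+h_\infty$.*

*Proof.* Let $t=1-1/\eta$. We have $\sum_{i\le k}1/\pi_i=1-1/(\pi_{k+1}-1)<t$. Choose $0<\delta<1/6$ with $\sum_{i\le k}(1/\pi_i+\delta)\le t$, and let $f$ divide $n$.

For $i=k,\dots,1$, present a batch of $n$ items of size $1/\pi_i+\delta$. Then present a batch of $n/f$ $t$-blockers. By Lemma 3(b), we have $\mathrm{Opt}\le\Gamma(1+1/f)n+2f$.

A bin with replicas from two batches must be active at a boundary between batches. So there are at most $kK$ such bins. The primaries of the items of size $1/\pi_i+\delta$ occupy at least $n/(\pi_i-1)$ bins. The replicas of the blockers occupy $(1+1/f)n$ bins. The cost of the algorithm is thus at least $(h_k+1+1/f)n-O(1)$. Let $n\to\infty$. ∎

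Already for $f=1$, the bound exceeds $1.84$ when $k$ and $\eta$ are large.

### 5.2 A matching algorithm

We use Harmonic classes and separate bins for primary and standby replicas, as in [8]. In place of its bin groups, we use colors. Fix an integer $M\ge5$. For a size $x$, define
$$i(x)=\lfloor1/x\rfloor,\qquad j(x)=\lfloor\eta/x-\eta+1\rfloor .$$
Writing $j=j(x)$, these definitions give
$$x+(j-1)\frac x\eta\le1\qquad\text{and}\qquad\frac1{j+\eta}<\frac x\eta\le\frac1j. \tag{5}$$

*Packing strategy.* Each item has one replica in a *home bin* and $f$ replicas in *standby bins*. The algorithm uses non-failed active bins of the required type. It opens new bins only when there are too few of these.

- An item with $x>1/M$ is *regular*. Its home has type $i(x)$ and closes after receiving $i(x)$ items. The item has color $q$ if it is the $q$-th item in its home. Its standby bins have type $(j(x),q)$ and close after receiving $j(x)$ replicas.
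- An item with $x\le1/M$ is *tiny*. Its home has type "tiny" and closes when its content exceeds $1-1/M$. The item has color $q=\lfloor ML\rfloor$, where $L$ is the content of its home just before it arrives. Its standby bins have type $(\text{tiny},q)$ and close when their standby load exceeds $1-4/M$.

Right after bins of a type are opened, that type has at most $f$ non-failed and at most $f$ failed active bins. The number of types depends only on $M$ and $\eta$. So the algorithm uses bounded space.

**Lemma 8.** *The packing is always valid.*

*Proof.* An item whose home has not failed is primary there. Suppose that $p$ home bins have failed. Then each displaced item has at least $p$ non-failed standby bins. We process the displaced items one at a time.

At most $p$ regular items of a given color are displaced, and a standby bin serves only one color. So each of these items has a non-failed standby bin in which nothing has been promoted yet. We promote it there. Applying (5) to the largest item in that bin shows that the bin is not overloaded.

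The tiny items of one color in one home have total size less than $2/M$. So the displaced tiny items of that color have total size less than $2p/M$. Each of them therefore has a non-failed standby bin in which the items promoted so far have total size less than $2/M$. After we promote it there, this total is less than $3/M$. The standby load of the bin is at most $1-3/M$, so it is not overloaded. ∎

**Theorem 4.** *For all $f\ge1$ and $\eta>1$, this bounded-space algorithm has competitive ratio at most $(1+h_\infty)/(1-4/M)$.*

*Proof.* For an item of size $x$, give the primary weight $1/i(x)$ and each standby replica weight $1/j(x)$. The total weight does not depend on the selection. Take each item to be primary in its home. Closed regular bins then have weight 1. Weights are at least loads, so closed tiny bins have weight at least $1-4/M$. It remains to show that each bin of an optimal packing has weight at most $1+h_\infty$.

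Fix a selection of the optimal packing for $F=\emptyset$ that overloads no bin. Consider a bin with primary load $P$ and standby load $S$.

Lee and Lee [9] show that finitely many positive numbers $y$ with sum at most 1 satisfy $\sum1/\lfloor1/y\rfloor\le h_\infty$. Apply this to the primaries together with the number $1-P$, if it is positive. It follows that the primaries weigh at most $h_\infty-(1-P)$.

If the bin has standby replicas, let $x$ be the largest size among their items, and let $j=j(x)$. By Lemma 1 and (5),
$$S+\frac P\eta\ \le\ 1-(\eta-1)\frac x\eta\ <\ \frac{j+1}{j+\eta}.$$
Each standby replica belongs to an item of size $y$ with $j(y)\ge j$. By (5), its weight is at most $(j+\eta)/j$ times its load. So the standby replicas weigh at most
$$\frac{j+1}{j}-\frac{j+\eta}{j\eta}P\ \le\ 1+\frac{1-P}{j}\ \le\ 2-P .$$
This bound also holds if the bin has no standby replicas. Adding the two bounds gives $1+h_\infty$. ∎

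## 6 Concluding remarks

When replicas may switch roles, the best deterministic ratio that holds for all $f$ and $\eta$ lies between $5/3$ and $1+h_\infty\approx2.691$. Bounded-space algorithms can approach the upper end but cannot pass it.

We do not know whether an algorithm with unbounded space achieves $1.75$ in this model. Such an algorithm would have to place primary replicas in space reserved for promotions, as the packing in Lemma 3 does.

Our separation from the classic problem needs $f\ge4$ and a large $\eta$. It remains open whether there is a separation for smaller parameters, or against an optimum that keeps its primaries in place.
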